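# The Price of Stable Residual Geometry in Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Factorized conformal prediction estimates a residual law and passes it to a constructor that returns a set. Its route to local coverage needs this constructor to be stable under estimation error. We study the volume that stability costs. Let residuals have a density on the unit ball of $\mathbb R^k$, $k\ge2$. Compare a stable constructor of centered ellipsoids of miscoverage $\alpha$ with the smallest centered ellipsoid of miscoverage $\gamma\le\alpha$. The best worst-case volume ratio is infinite for $\alpha/\gamma<k$, finite but above one for $k<\alpha/\gamma<k(k+1)/2$, and exactly one for larger $\alpha/\gamma$. If $k\to\infty$ and $k\gamma/\alpha\to t\in(0,1)$, it converges to $\sqrt{e^{-t}/(1-t)}$, and a tail version of Tyler's estimator attains this limit. The obstruction is a fixed point, so more data does not remove it. For $\alpha/\gamma<k$, no marginally valid procedure with convex outputs can be both volume-competitive and arbitrarily close to a sample-independent oracle throughout a family of Gaussian mixtures.

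## 1 Introduction

A prediction set used for control should be small. It should also move only slightly when the estimated uncertainty changes slightly. Moment-based ellipsoids vary continuously, but rare residuals can inflate them. Minimum-volume ellipsoids ignore rare residuals, but they jump when two choices of what to ignore are tied.

This tension matters for Factorized Conformal Prediction (FacCP; Anonymous, 2027). FacCP retrieves an estimate $\widehat P_x$ of the residual law at a query $x$ and applies a geometry constructor $\Gamma$. Its Assumption 3 asks the resulting sets to be within probability $\varepsilon_{\rm geom}$ of an oracle geometry. Its Theorem 4 then bounds the pivotality defect by $2\varepsilon_{\rm geom}$. Accurate retrieval gives a small $\varepsilon_{\rm geom}$ provided $\Gamma$ is stable, a condition that is left unexamined. The natural improvement would be a stable constructor with nearly minimal volume.

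We show that this improvement is impossible unless the miscoverage is relaxed by a factor of the dimension. Suppose that errors occur along one of $k$ axes, with total probability just above $\alpha$. An efficient set discards the least likely axes, and which ones these are depends on the mixing weights. By Brouwer's theorem, a continuous rule has a weight vector at which it discards none. Our contributions are:

1. We reduce the price of stability for centered ellipsoids to a deletion problem on finite point sets, and locate two thresholds, at $\alpha/\gamma=k$ and $k(k+1)/2$. We also find the price exactly in the plane (off the thresholds) and in a high-dimensional limit.
2. We give a stable constructor, defined by a geodesically convex program, that matches our lower bounds in several limits. For bounded residuals with bounded densities, it turns uniformly accurate retrieval into FacCP's Assumption 3.
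3. We prove a lower bound on geometry error for volume-competitive, marginally valid procedures with convex outputs, at every sample size.
4. For sets that vary continuously with a query of dimension $d<k$, we show that the first threshold becomes $d+1$.

## 2 Related Work

The minimum-volume ellipsoid is due to Rousseeuw (1985). Empirical minimum-volume sets approximate optimal volume and coverage, but need not converge to one set (Scott & Nowak, 2006). The closest quantitative work is Gao et al. (2025). Against ellipsoids of condition number $\beta$ and miscoverage $\gamma$, they obtain volume ratio $(4\beta)^{2\rho(k+1)}$ at miscoverage $O(\gamma/\rho)$ in polynomial time. Building on Hardt & Moitra (2013), they also prove hardness under the Small-Set Expansion conjecture. Our obstruction is unconditional and concerns stability, not running time. Their method of bounding volume by the dual weight on outliers underlies Lemma 8, and already gives its second inequality.

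Ellis (2013) uses topology to show that procedures such as plane fitting must have singularities. Chase et al. (2023) use it to limit replicable learning, and Papamichalis et al. (2026) study replicable conformal thresholds. To our knowledge, the volume cost of stable set geometry has not been determined before. Our fixed-point map is that of Nash (1951). Our abstract upper bound combines continuous selection (Michael, 1956) with voting (Gasparin & Ramdas, 2024), in the spirit of the projection number of Bousquet et al. (2020).

The explicit constructor combines the objective of Tyler (1987), its geodesic convexity (Wiesel, 2012), and the tail average of Rockafellar & Uryasev (2000). Tail criteria for ellipsoids also appear in Gotoh & Takeda (2008) and Zhang (2026). Equiangular tight frames, which give some of our extremal examples, are known to be optimal for erasures (Holmes & Paulsen, 2004).

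## 3 Problem Statement

Let $k\ge2$, let $\mathbb B$ be the closed unit ball of $\mathbb R^k$, and normalize volume so that $|\mathbb B|=1$. For $A\succ0$, write $\|r\|_A^2=r^\top Ar$ and $E_A=\{r:\|r\|_A\le1\}$, so $|E_A|=(\det A)^{-1/2}$. Ellipsoids are centered at zero, that is, at the point prediction, unless stated otherwise. The benchmark for a law $P$ is

$$V_{\gamma,\sigma}(P)=\inf\{|E_A|:\ P(E_A)\ge1-\gamma,\ \sigma\mathbb B\subseteq E_A\},\qquad V_\gamma=V_{\gamma,0}.$$

The resolution $\sigma\in[0,1)$ plays the role of a ridge. Let $\mathcal P$ be the laws on $\mathbb B$, with the energy metric $d_{\rm E}$, which metrizes weak convergence there. Let $\mathcal P_{\rm ac}\subset\mathcal P$ be the laws with densities.

**Definition 1 (Stable constructor).** A *level-$\alpha$ constructor* assigns a Borel set $\Gamma(Q)$ to each $Q\in\mathcal P$. For $P\in\mathcal P_{\rm ac}$, the set $\Gamma(P)$ must be an ellipsoid of $P$-mass at least $1-\alpha$. The constructor is *stable* if

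$$Q_n\to P\in\mathcal P_{\rm ac}\quad\Longrightarrow\quad P\big(\Gamma(Q_n)\triangle\Gamma(P)\big)\to0 .$$

Stability says only that geometry error vanishes with retrieval error. It imposes no rate. For $0<\gamma\le\alpha<1$, define the *price of stability*

$$\Pi(\sigma)=\inf_{\Gamma\text{ stable, level }\alpha}\ \sup_{P\in\mathcal P_{\rm ac}}\frac{|\Gamma(P)|}{V_{\gamma,\sigma}(P)},\qquad \Pi=\Pi(0).$$

Throughout,

$$\rho=\frac\gamma\alpha,\qquad N_k=\frac{k(k+1)}2,\qquad \Psi_k(\rho)=\sqrt{\frac{(1-\rho)^k}{1-k\rho}}\quad(0\le\rho<1/k).$$

## 4 Method: Limits and Construction of Stable Geometry

We first bound the price (Sec. 4.1), then give a constructor (Sec. 4.2), and then treat general procedures (Sec. 4.3). Proofs are in App. A.

### 4.1 The Price of Stability

An *equiangular tight frame* consists of $N>k$ unit vectors with $\sum_jv_jv_j^\top=(N/k)I$ and with $|\langle v_i,v_j\rangle|$ the same for all $i\ne j$.

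**Theorem 2 (Price of stability).**

*(a) If $\rho>1/k$, then $\Pi=\infty$. For $0<\sigma<1$,*
$$\sigma^{-(\lceil k\rho\rceil-1)}\le\Pi(\sigma)\le\sigma^{-k\rho}.$$
*If $\rho=1$, then $\Pi(\sigma)=\sigma^{-(k-1)}$, and a Euclidean ball attains it.*

*(b) If $1/N_k<\rho<1/k$, then $1<\Pi\le\Psi_k(\rho)$. If $\mathbb R^k$ has an equiangular tight frame of $N$ vectors, then $\Pi\ge\Psi_k(1/N)$ for all $\rho>1/N$.*

*(c) If $\rho<1/N_k$, then $\Pi=1$.*

*(d) If $k\to\infty$ and $k\rho\to t\in(0,1)$, then $\Pi\to\sqrt{e^{-t}/(1-t)}$.*

*All the lower bounds remain true if the constructor may choose its center.*

Thus at equal coverage, no stable adaptation of shape improves on a ball in the worst case. The bounds in (a) meet as $k\rho$ decreases to an integer. Those in (b) meet as $\rho\downarrow1/N$. This includes $N=k+1$ in every dimension, by the regular simplex.

**Reduction to point deletion.** For a finite spanning set $M\subset\mathbb B$, let $L(M)$ be the least volume of an ellipsoid containing it. Set

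$$D_{\rho,\sigma}(M)=\frac{L(M)}{\sup_\mu V_{\rho,\sigma}(\mu)}\in(0,\infty],$$

where $\mu$ ranges over laws on $M$. This is the volume factor that can be saved by deleting mass $\rho$, however the points are weighted.

**Theorem 3 (Stability and deletion).** *For $0\le\rho'<\rho$ and every finite spanning $M\subset\mathbb B$,*
$$\Pi(\sigma)\ge D_{\rho',\sigma}(M),$$
*even if the constructor may choose its center. Conversely, for $\rho<\rho''<1$,*
$$\Pi(\sigma)\le\sup_{\#M\le N_k}D_{\rho'',\sigma}(M).$$

So $\Pi(\sigma)=\sup_MD_{\rho,\sigma}(M)$ at every $\rho<1$ where this monotone function is continuous.

### 4.2 A Stable Constructor

Call $Q\in\mathcal P$ *regular* if every proper linear subspace has $Q$-mass below $1-\alpha$. For regular $Q$, let $A(Q)$ be any minimizer of

$$\Phi_Q(A)=\frac1\alpha\,\mathbb E_Q\log_+(R^\top AR)-\frac1k\log\det A,\tag{1}$$

where $\log_+=\max(\log,0)$. For other $Q$, put $A(Q)=I$. For $a\in(0,1)$, let $\Gamma_a(Q)$ be the smallest dilate of $E_{A(Q)}$ with $Q$-mass at least $a$. This is a nested family. For a retrieved law, the expectation in (1) is a weighted sum over reference residuals.

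**Theorem 4 (Tail constructor).**

*(i) For regular $Q$, a minimizer exists, and*
$$|\Gamma_{1-\alpha}(Q)|\le\Psi_k(\rho)\,V_\gamma(Q)\quad(\rho<1/k),\qquad |\Gamma_{1-\alpha}(Q)|\le\sigma^{-k\rho}\,V_{\gamma,\sigma}(Q)\quad(0<\sigma<1).$$

*(ii) For $P\in\mathcal P_{\rm ac}$, we have $P(\Gamma_a(P))=a$. If $Q_n\to P$, then $\sup_aP(\Gamma_a(Q_n)\triangle\Gamma_a(P))\to0$.*

*(iii) For each density bound there is a nondecreasing $\omega$, depending also on $k$ and $\alpha$, with $\omega(0+)=0$ and*
$$\sup_aP\big(\Gamma_a(Q)\triangle\Gamma_a(P)\big)\le\omega\big(d_{\rm E}(P,Q)\big)$$
*for all $Q\in\mathcal P$ and all $P\in\mathcal P_{\rm ac}$ obeying that bound.*

The constructor does not use $\gamma$ or $\sigma$, so it meets all these bounds at once. If the conditional laws $P_x\in\mathcal P_{\rm ac}$ share a density bound, then Assumption 3 of FacCP holds with oracle $\Gamma_a(P_x)$ and $\varepsilon_{\rm geom}\le\omega(\sup_xd_{\rm E}(\widehat P_x,P_x))$.

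### 4.3 General Procedures and Geometry Error

One might try to escape Theorem 2 by using boxes or zonotopes, by changing the rule with the sample size, or by choosing another oracle. None of these removes the first threshold.

Given laws $\nu_0,\dots,\nu_N$, a number $p\in(\alpha,1]$, and a probability vector $w\in\mathbb R^N$, define

$$P_w=(1-p)\nu_0+\sum_{i=1}^N\Big(\frac{p+\alpha}2\,w_i+\frac{p-\alpha}{2N}\Big)\nu_i.\tag{2}$$

**Theorem 5 (Efficiency forces geometry error).** *Fix $p\in(\alpha,1]$ and an integer $c\ge1$ with $pc<\gamma k$. There is $c_0=c_0(k,\alpha,\gamma,p,c)>0$ with the following property. For $\sigma\in(0,1)$, use (2) with $N=k$ and*
$$\nu_0=\mathcal N(0,\sigma^2I),\qquad\nu_i=\mathcal N(0,\sigma^2I+e_ie_i^\top).$$
*Let a measurable, possibly randomized, procedure map any fixed number of i.i.d. residuals to a convex set $\widehat C$, with $\mathbb E_wP_w(\widehat C)\ge1-\alpha$ for all $w$. Then there is $w$ such that, for every Borel set $G$ and $1\le j\le c$,*

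$$\mathbb E_wP_w(\widehat C\triangle G)\ \ge\ \frac{(p-\alpha)^2}{4(p+\alpha)}\cdot\frac jk\cdot\mathbb P_w\Big(|\widehat C|<c_0\,\sigma^{-(c-j+1)}V_\gamma(P_w)\Big).\tag{3}$$

Suitable $p$ and $c$ exist whenever $\rho>1/k$. For example, take $\gamma=\alpha\le1/2$, $k$ divisible by 4, $p=2\alpha$, $c=k/2-1$ and $j=k/4$. A procedure that stays below $c_0\sigma^{-k/4}$ times the optimal volume has expected error at least $\alpha/48$ from every fixed set, for some $w$.

**Consequence for Assumption 3.** Take a constant query, and any oracle $G^\star_a$ that depends on the law but not on the sample. Let $\widehat C,\widehat C'$ be independent calibrated outputs, with thresholds $\widehat q,\widehat q'$ and geometry errors $\varepsilon,\varepsilon'$. Since the oracle is nested,

$$P_w(\widehat C\triangle\widehat C')\le\varepsilon+\varepsilon'+|P_w(G^\star_{\widehat q})-P_w(G^\star_{\widehat q'})|\le2\varepsilon+2\varepsilon'+|P_w(\widehat C)-P_w(\widehat C')|.$$

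Applying (3) conditionally on $G=\widehat C'$ shows that its right side is at most

$$4\,\mathbb E_w\varepsilon_{\rm geom}+2\,\mathbb E_w|P_w(\widehat C)-(1-\alpha)|.$$

For continuous scores and $n$ calibration points, the second term is $O(n^{-1/2})$. So for volume-competitive convex geometry with $\rho>1/k$, the error $\varepsilon_{\rm geom}$ cannot tend to zero uniformly over (2), although the pivotality defect here is zero.

**Query dimension.** A similar obstruction applies to sets that depend continuously on the query, such as ellipsoids produced by a continuous network. Let $x$ range over a simplex of dimension $d\ge1$.

**Proposition 6 (Continuous dependence on the query).**

*(i) Suppose $\alpha<\min(k,d+1)\gamma$. There is $c_0>0$ such that, for each $\sigma\in(0,1)$, some family of Gaussian mixtures $P_x$, affine in $x$, has the following property. If convex sets $C(x)$ satisfy $P_x(C(x))\ge1-\alpha$ and $\lim_{x'\to x}P_x(C(x')\triangle C(x))=0$ at every $x$, then $|C(x)|\ge c_0\sigma^{-1}V_\gamma(P_x)$ at some $x$.*

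*(ii) Suppose $\alpha>(d+1)\gamma$, and let $P_x$ be weakly continuous in $x$, with densities. For every $\zeta>0$ there is a continuous $x\mapsto A(x)$ with $P_x(E_{A(x)})\ge1-\alpha$ and $|E_{A(x)}|\le(1+\zeta)V_\gamma(P_x)$ for all $x$.*

## 5 Examples

### 5.1 Planar Residuals

FacCP's controlled and driving experiments use centered ellipses. For $k=2$,

$$\Pi=\begin{cases}\infty,&\alpha/\gamma<2,\\ 2/\sqrt3,&2<\alpha/\gamma<3,\\ 1,&\alpha/\gamma>3.\end{cases}$$

Theorem 2 gives all of this except the middle upper bound. For that bound, apply Theorem 3 with $\rho''<1/2$. A law with mass $1/2$ on each of two points allows neither to be deleted. So two-point sets have $D\le1$, and three-point sets have $D\le L(M)/\max_iL(M\setminus\{v_i\})$. The contact measure in (J) below gives some point mass at most $1/3$. Lemma 8 then bounds the ratio by $\Psi_2(1/3)=2/\sqrt3$.

### 5.2 The Covariance Constructor

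Let $F$ have semi-axes $(1,\dots,1,\sigma)$, and let $P=(1-\gamma)\,{\rm Unif}(\sigma\mathbb B)+\gamma\,{\rm Unif}(F)$. Then $V_{\gamma,\sigma}(P)=\sigma^k$. With any ridge $\lambda\le\sigma^2$, FacCP's covariance ellipsoid has $k-1$ semi-axes that are at least $\sigma^{-1}\sqrt{\gamma/(k+3)}$ times the last. Coverage forces the last semi-axis to be at least a constant multiple of $\sigma$, because the law of $R_k/\sigma$ does not depend on $\sigma$.

The volume ratio is therefore at least a constant times $\sigma^{-(k-1)}$, for every fixed $\gamma>0$. By comparison, for $k=12$ and $\gamma=\alpha/24$, the tail constructor has ratio at most $\Psi_{12}(1/24)<1.10$ on every law in $\mathcal P_{\rm ac}$.

## 6 Conclusion

Passing an estimated law through a stable ellipsoid constructor has a cost that accurate retrieval cannot remove. Bounded volume loss requires a factor $k$ in miscoverage, and vanishing loss requires a factor $k(k+1)/2$. The tail constructor reaches the first threshold and is asymptotically optimal when $k\gamma/\alpha\to t\in(0,1)$.

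**Limitations.** The lower bounds are worst-case over laws or queries, and do not limit average performance. The upper bounds concern centered ellipsoids before final recalibration. We give no running time and no rate for $\omega$. We do not determine $\Pi$ at the two thresholds, or at every intermediate $\rho$ for fixed $k\ge3$.

## A Proofs

We use three classical results.

**(R)** (Ranga Rao, 1962.) Let $\delta(P,Q)=\sup_C|P(C)-Q(C)|$, over convex Borel sets $C$. If $Q_n\to P$ weakly and $P$ has a density, then $\delta(P,Q_n)\to0$.

**(J)** (John, 1948.) A compact spanning set $K$ lies in a unique smallest centered ellipsoid. An ellipsoid $E_A\supseteq K$ is this one if and only if some law $\mu$ on $K\cap\partial E_A$ satisfies $k\int zz^\top d\mu=A^{-1}$. This contact measure can be chosen with at most $N_k$ atoms.

**(RS)** (Rogers & Shephard, 1957.) A convex body in $\mathbb R^k$ satisfies $|C-C|\le4^k|C|$.

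**Lemma 7 (Fixed point).** *Let $z_1,\dots,z_N$ be continuous functions on the probability simplex with $\frac{p+\alpha}2\sum_iw_i(1-z_i(w))\le\alpha$ for all $w$. Then some $w$ has $z_i(w)\ge\frac{p-\alpha}{p+\alpha}$ for every $i$.*

*Proof.* Put $\bar z=\sum_jw_jz_j(w)$, so that $\bar z\ge\frac{p-\alpha}{p+\alpha}$, and put $g_i=(\bar z-z_i)_+$. By Brouwer's theorem, the map $w\mapsto(w+g)/(1+\sum_jg_j)$ has a fixed point. There $g_i=w_i\sum_jg_j$. Some $i$ has $w_i>0$ and $z_i\ge\bar z$, hence $g_i=0$. Thus $\sum_jg_j=0$, and every $z_i\ge\bar z$. □

**Lemma 8 (Deletion bound).** *Let $\mu$ be a law on $\partial E_A\cap\mathbb B$ with $k\int zz^\top d\mu=A^{-1}$, and suppose $\mu(E_C^c)\le\rho$. If $\rho<1/k$, then $|E_A|\le\Psi_k(\rho)|E_C|$. If $\sigma\mathbb B\subseteq E_C$ with $0<\sigma<1$, then $|E_A|\le\sigma^{-k\rho}|E_C|$.*

*Proof.* Put $e=\mu(E_C^c)$, $u=A^{1/2}z$, $T=A^{-1/2}CA^{-1/2}$, and $S=k\int_{E_C^c}uu^\top d\mu$. Then $0\preceq S\preceq I$, ${\rm tr}\,S=ke$, and $|E_A|/|E_C|=\sqrt{\det T}$. Moreover,

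$${\rm tr}\big(T(I-S)\big)=k\int_{E_C}z^\top Cz\,d\mu\le k(1-e).$$

The arithmetic–geometric mean inequality gives $\det T\,\det(I-S)\le(1-e)^k$. Also $\det(I-S)\ge1-ke$. The first claim follows because $\Psi_k$ is increasing.

For the second claim, $z^\top Cz\le\sigma^{-2}$ on $\mathbb B$, so ${\rm tr}(TS)\le ke\sigma^{-2}$. Hence ${\rm tr}\big(T(I-(1-\sigma^2)S)\big)\le k$. Since $1-(1-\sigma^2)s\ge\sigma^{2s}$ for $s\in[0,1]$, the same inequality gives $\sigma^{2ke}\det T\le1$. □

*Proof of Theorem 3, lower bound.* Replacing $M$ by $M\cup(-M)$ does not change $D$, so assume that $M=\{v_1,\dots,v_N\}$ is symmetric. Choose $p\in(\alpha,1)$ with $p\rho'\le\gamma$. For small $s>0$, let $\nu_0$ be uniform on $s\mathbb B$, and let $\nu_i$ be uniform on $(1-s)v_i+s\mathbb B$. Form $P_w\in\mathcal P_{\rm ac}$ by (2).

Let $\Gamma$ be stable, and put $z_i(w)=\nu_i(\Gamma(P_w))$. Each $\nu_i$, $i\ge1$, is bounded by a fixed multiple of every $P_w$, so stability makes $z_i$ continuous. Coverage gives the hypothesis of Lemma 7. Hence, for some $w$, the set $\Gamma(P_w)$ contains a point within $2s$ of each $v_i$.

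Choose $b>0$ with $b\mathbb B\subseteq K={\rm conv}\,M$. Comparing support functions gives $\Gamma(P_w)\supseteq(1-2s/b)K$. An ellipsoid that contains a symmetric set still contains it after being recentered at zero. Therefore

$$|\Gamma(P_w)|\ge(1-2s/b)^kL(M).$$

Now let $W>\sup_\mu V_{\rho',\sigma}(\mu)$. Since $M$ has finitely many subsets, there is a finite list of ellipsoids, each containing $\sigma\mathbb B$ and of volume below $W$, such that every law on $M$ gives mass at least $1-\rho'$ to one of them. All of them contain some ball $b'\mathbb B$, with $b'>0$ independent of $s$.

Select an ellipsoid $E$ from the list for the normalized weights of $\nu_1,\dots,\nu_N$ in $P_w$. Then $(1+s/b')E$ contains the support of $\nu_0$, and that of $\nu_i$ whenever $v_i\in E$. Its miscoverage is at most $p\rho'\le\gamma$. So $V_{\gamma,\sigma}(P_w)\le(1+s/b')^kW$. Let $s\to0$, and then decrease $W$. □

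*Proof of Theorem 3, upper bound.* Fix $\zeta>0$ with $\gamma+3\zeta\le\rho''\alpha$.

**Local choices.** By (R), each $P\in\mathcal P_{\rm ac}$ has an open neighborhood $U_P$ on which $\delta(P,\cdot)\le\zeta$. Since $V_{\gamma+\zeta,\sigma}(P)>0$, we can choose an ellipsoid $B_P\supseteq\sigma\mathbb B$ with $P(B_P^c)\le\gamma+\zeta$ and $|B_P|\le(1+\zeta)V_{\gamma+\zeta,\sigma}(P)$. For $Q\in U_P$, it follows that

$$Q(B_P^c)\le\gamma+2\zeta,\qquad|B_P|\le(1+\zeta)V_{\gamma,\sigma}(Q).\tag{4}$$

Take a locally finite partition of unity $(\lambda_j)$ on the metric space $U=\bigcup_PU_P$, subordinate to this cover. Write $E_{A_j}$ for the associated ellipsoids.

**Construction.** Let $\psi:[0,\infty)\to[0,1+\zeta)$ be continuous and strictly increasing, with $\psi(0)=0$, $\psi(1)=\zeta$ and $\psi(1+\zeta)=1$. For $Q\in U$, define

$$f_Q(r)=\sum_j\lambda_j(Q)\,\psi(\|r\|_{A_j}),\qquad K_Q=\{r\in\mathbb B:f_Q(r)\le\rho''\}.$$

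Let $\Gamma(Q)$ be the smallest ellipsoid containing $K_Q$. Outside $U$, put $\Gamma=\mathbb B$.

**Stability.** The function $f_Q(r)$ is jointly continuous and strictly increasing along rays. So the radial function of $K_Q$ is positive and jointly continuous. If $Q_n\to Q\in U$, then $(1-o(1))K_Q\subseteq K_{Q_n}\subseteq(1+o(1))K_Q$. The matrices of $\Gamma(Q_n)$ are then bounded, with determinants bounded below. Every limit point defines a smallest ellipsoid containing $K_Q$. By uniqueness in (J), the matrices converge, which implies stability.

**Coverage.** We have $\psi(t)\le\zeta+1\{t>1\}$. Markov's inequality and (4) give $Q(K_Q^c)\le(\gamma+3\zeta)/\rho''\le\alpha$.

**Volume.** By (J), some spanning $M\subseteq K_Q$ has $\#M\le N_k$ and $L(M)=|\Gamma(Q)|$. For every law $\mu$ on $M$,

$$\sum_j\lambda_j(Q)\,\mu\big(\|r\|_{A_j}>1+\zeta\big)\le\int f_Q\,d\mu\le\rho''.$$

So for some $j$ with $\lambda_j(Q)>0$, the ellipsoid $(1+\zeta)E_{A_j}$ has $\mu$-mass at least $1-\rho''$. By (4), $V_{\rho'',\sigma}(\mu)\le(1+\zeta)^{k+1}V_{\gamma,\sigma}(Q)$. Therefore

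$$|\Gamma(Q)|\le(1+\zeta)^{k+1}D_{\rho'',\sigma}(M)\,V_{\gamma,\sigma}(Q).$$

Let $\zeta\to0$. □

*Proof of Theorem 4.* **Existence.** Regularity and compactness of the sphere give $s>0$ and $p>\alpha$ with $Q(|u^\top R|>s)\ge p$ for all unit $u$. If $A$ has largest and smallest eigenvalues $\lambda_1$ and $\lambda_k$, then

$$\Phi_Q(A)\ge\frac p\alpha\log_+(\lambda_1s^2)-\log\lambda_1+\frac1k\log\frac{\lambda_1}{\lambda_k}.\tag{5}$$

Since $\Phi_Q(I)=0$, a minimizer exists. All minimizers lie in a compact set of positive definite matrices determined by $s$ and $p$.

**Part (i).** Let $A$ be a minimizer, and put $u=A^{1/2}R/\|R\|_A$ for $R\ne0$. Take the right derivative of $\Phi_Q(A^{1/2}(I+tH)A^{1/2})$ at $t=0$. Dominated convergence gives, for every symmetric $H$,

$$\max_\theta\frac1\alpha\mathbb E_Q[\theta(R)\,u^\top Hu]\ge\frac{{\rm tr}\,H}k.$$

The maximum is over measurable $\theta$ with $1\{\|r\|_A>1\}\le\theta(r)\le1\{\|r\|_A\ge1\}$. The matrices $\alpha^{-1}\mathbb E_Q[\theta uu^\top]$ form a convex set, which is compact by weak compactness in $L^2(Q)$. By separation, this set contains $I/k$.

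For the corresponding $\theta$, taking traces gives $\mathbb E_Q\theta=\alpha$. Thus

$$Q(\|R\|_A>1)\le\alpha\le Q(\|R\|_A\ge1),\tag{6}$$

and $\Gamma_{1-\alpha}(Q)\subseteq E_A$.

Let $\mu$ be the law of $z=R/\|R\|_A$ under $\theta\,dQ/\alpha$. Here $z$ lies on the segment from $0$ to $R$. So $\mu$ is carried by $\partial E_A\cap\mathbb B$, and $\mu(E_C^c)\le Q(E_C^c)/\alpha$ for every ellipsoid $E_C$. Also $k\int zz^\top d\mu=A^{-1}$. Lemma 8 proves (i).

**Uniqueness of shape.** Let $P\in\mathcal P_{\rm ac}$ have minimizers $A_0$ and $A_1$. Join them by $A_t=A_0^{1/2}e^{tH}A_0^{1/2}$, along which $\log\det A_t$ is affine. The function $\ell_r(t)=\log(r^\top A_tr)$ is a log-sum-exp. It is convex, and strictly so unless $A_0^{1/2}r$ is an eigenvector of $H$.

Suppose $H$ is not a multiple of $I$. Then its eigenvectors form a null set. By (6), $\ell_r(0)>0$ on a set of mass $\alpha$. For almost all such $r$, the convex function $(\ell_r)_+$ is not affine on $[0,1]$. This makes $\Phi_P(A_{1/2})$ smaller than the minimum, a contradiction. So the minimizers are proportional.

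**Part (ii).** Boundaries of ellipsoids are $P$-null, so $P(\Gamma_a(P))=a$. For every $Q$, we have $Q({\rm int}\,\Gamma_a(Q))\le a\le Q(\Gamma_a(Q))$. Hence

$$|P(\Gamma_a(Q))-a|\le\delta(P,Q).\tag{7}$$

Let $Q_n\to P$. By (R) applied to slabs, (5) holds for all large $n$ with common $s$ and $p$. On the resulting compact set, $\Phi_{Q_n}\to\Phi_P$ uniformly. Every limit point of $A(Q_n)$ therefore minimizes $\Phi_P$. So $A(Q_n)\to A(P)$ after both are normalized to determinant one.

It follows that $\Gamma_a(Q_n)$ lies between two dilates of $E_{A(P)}$ whose ratio tends to one uniformly in $a$. The distribution function of $\log\|R\|_{A(P)}$ is uniformly continuous. So the shell between these dilates has $P$-mass at most some $\omega_n\to0$. Since $\Gamma_a(P)$ is a dilate of the same ellipsoid, (7) gives

$$\sup_aP\big(\Gamma_a(Q_n)\triangle\Gamma_a(P)\big)\le2\omega_n+\delta(P,Q_n)\to0.$$

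**Part (iii).** Suppose $d_{\rm E}(P_n,Q_n)\to0$, where the $P_n$ share a density bound. Along a subsequence, both sequences converge to a law $P$ with the same bound. For convex $C$ and $C'$, the identity $1_{C\triangle C'}=1_C+1_{C'}-2\cdot1_{C\cap C'}$ gives

$$P_n(C\triangle C')\le P(C\triangle C')+4\delta(P,P_n).$$

Apply (ii) to both sequences. This shows $\sup_aP_n(\Gamma_a(Q_n)\triangle\Gamma_a(P_n))\to0$ along the subsequence, which rules out any failure of uniformity. □

*Proof of Theorem 2.* Theorem 4 gives the upper bounds $\sigma^{-k\rho}$ and $\Psi_k(\rho)$. All lower bounds below use Theorem 3. By (J), a set of unit vectors has $L(M)=1$ whenever $I$ is a nonnegative combination of their matrices $vv^\top$.

**Part (a).** Take $M=\{e_1,\dots,e_k\}$ and $c=\lceil k\rho\rceil-1$, so $c\ge1$ and $c/k<\rho$. Under any law on $M$, the $c$ lightest points have total mass at most $c/k$. Shrinking their semi-axes to $\sigma$ gives $D_{c/k,\sigma}(M)\ge\sigma^{-c}$. Shrinking them toward zero gives $D_{c/k,0}(M)=\infty$.

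For $\rho=1$, output the smallest centered ball of mass at least $1-\alpha$, and call its radius $b\le1$. It is stable by the shell argument for Theorem 4(ii), with $A\equiv I$. Every competitor has a semi-axis of length at least $b$, so its volume is at least $b\sigma^{k-1}$. The ratio is at most $\sigma^{-(k-1)}$.

**Part (c).** Choose $\rho<\rho''<1/N_k$. If $\#M\le N_k$, the uniform law on $M$ allows no deletion, so $D_{\rho'',0}(M)\le1$. On the other hand, $D_{0,0}(M)\ge1$ for every $M$.

**Part (b).** Consider the $N_k$ vectors $(e_i-e_l)/\sqrt2$, $i<l$, in the sum-zero hyperplane of $\mathbb R^{k+1}$. Label them $v_j$. The matrices $v_jv_j^\top$ are linearly independent and sum to $(N_k/k)I$ on that hyperplane. So for each $i$, some symmetric $H$ satisfies $v_j^\top Hv_j=1\{j=i\}$, and ${\rm tr}\,H=k/N_k>0$. For small $s>0$, the ellipsoid $E_{I+sH}$ contains every $v_j$ with $j\ne i$ and has volume below one. Every law gives some point mass at most $1/N_k$. Thus $D_{1/N_k,0}(M)>1$.

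Next let $v_1,\dots,v_N\in\mathbb R^h$ be unit vectors with $\sum_jv_jv_j^\top=(N/h)I$ and $N>h$. Let $G$ be their Gram matrix. Fix $i$, and set

$$\Sigma=\frac h{N-1}\sum_{j\ne i}v_jv_j^\top=\frac N{N-1}\Big(I-\frac hNv_iv_i^\top\Big).$$

Then $\det\Sigma=\Psi_h(1/N)^{-2}$. For $j\ne i$,

$$b_j:=v_j^\top\Sigma^{-1}v_j-1=\frac{(N-1)h}{N(N-h)}G_{ij}^2-\frac1N,\qquad\sum_{j\ne i}b_j=0.\tag{8}$$

The sum vanishes because ${\rm tr}(\Sigma^{-1}\Sigma)=h$. For an equiangular frame with $h=k$, the $b_j$ are equal, hence zero. Then $E_{\Sigma^{-1}}$ contains every $v_j$ with $j\ne i$, and has volume $1/\Psi_k(1/N)$. Deleting the lightest point gives $D_{1/N,0}(M)\ge\Psi_k(1/N)$.

**Part (d).** The upper bound $\Psi_k(\rho)$ has the stated limit. For the lower bound, let $N$ be the least odd integer above $1/\rho$, so $N\sim k/t$. Fix $t'\in(0,t)$. Form $S\subseteq\mathbb Z_N\setminus\{0\}$ by including each pair $\{\pm s\}$ independently with probability $t'$. Put $h=\#S$ and $n_\ell=\#\{(s,s')\in S^2:s+s'=\ell\}$.

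With probability tending to one,

$$h\sim t'N,\qquad\max_{j\ne0}\Big|\sum_{s\in S}e^{2\pi\mathrm i sj/N}\Big|=O(\sqrt{N\log N}),\qquad\min_\ell n_\ell\ge t'^2N/2.$$

The first two statements follow from Hoeffding's inequality and a union bound, since each exponential sum has mean $-t'$. The third follows from McDiarmid's inequality and a union bound. Indeed, $\mathbb En_\ell\ge t'^2(N-2)$, and one pair changes $n_\ell$ by at most 4.

Fix such an $S$. For $j\in\mathbb Z_N$, define

$$v_j=\sqrt{2/h}\,\big(\cos(2\pi sj/N),\ \sin(2\pi sj/N)\big)_{s\in S/\pm}\in\mathbb R^h.$$

These are unit vectors with $G_{jl}=h^{-1}\sum_{s\in S}e^{2\pi\mathrm i s(j-l)/N}$. The nonzero eigenvalues of $G$ are $N/h$, with multiplicity $h$, so $\sum_jv_jv_j^\top=(N/h)I$. The matrix $(G_{jl}^2)$ is circulant, with eigenvalues $Nn_\ell/h^2\ge1/3$ for large $N$. Its principal submatrices obey the same lower bound.

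Fix $i$. By (8), $b_j=O(\log N/N)$ uniformly. Solve $\sum_{l\ne i}G_{jl}^2y_l=b_j$ for $j\ne i$, and put $H=\sum_{l\ne i}y_lv_lv_l^\top$. Then $v_j^\top Hv_j=b_j$, and

$$\|H\|_F^2=y^\top b\le3\|b\|^2=O(\log^2N/N),\qquad{\rm tr}(\Sigma H)=\frac h{N-1}\sum_{j\ne i}b_j=0.$$

Since $\|\Sigma\|\le2$, the matrix $C=\Sigma^{-1}-H$ is positive definite for large $N$. It satisfies $v_j^\top Cv_j=1$ for $j\ne i$. The linear term of the log-determinant vanishes, so

$$\log\det C=\log\det\Sigma^{-1}+\log\det(I-\Sigma^{1/2}H\Sigma^{1/2})=2\log\Psi_h(1/N)+o(1),$$

uniformly in $i$.

For large $k$ we have $h\le k$. Let $M$ consist of the $v_j$ and $e_{h+1},\dots,e_k$, so that $L(M)=1$. Under any law on $M$, delete the lightest $v_i$ and use $E_{C\oplus I}$. This gives

$$\Pi\ge D_{1/N,0}(M)\ge(1-o(1))\Psi_h(1/N)\longrightarrow\sqrt{e^{-t'}/(1-t')}.$$

Let $t'\uparrow t$. □

*Proof of Theorem 5.* Put $Z_i=\nu_i(\widehat C)$ and $\tau=\frac{p-\alpha}{2(p+\alpha)}$. The functions $z_i(w)=\mathbb E_wZ_i$ are polynomials in $w$. By marginal validity and Lemma 7, some $w$ has $\mathbb E_wZ_i\ge2\tau$ for all $i$. Fix this $w$. Let $q_i=\mathbb P_w(Z_i<\tau)$ and $J=\#\{i:Z_i<\tau\}$.

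**Geometry error.** With $g=\nu_i(G)$,

$$\mathbb E_w\nu_i(\widehat C\triangle G)\ge\mathbb E_w|Z_i-g|\ge\mathbb E_w\big[(Z_i-g)(q_i-1\{Z_i<\tau\})\big]\ge\tau q_i.$$

Each $\nu_i$ has weight at least $(p-\alpha)/(2k)$ in (2). Therefore

$$\mathbb E_wP_w(\widehat C\triangle G)\ge\frac{(p-\alpha)^2}{4k(p+\alpha)}\,\mathbb E_wJ.\tag{9}$$

**Volume of the output.** A convex set $C$ with $\mathcal N(0,\Sigma)$-mass at least $\tau$ has width at least $\tau\sqrt{2\pi u^\top\Sigma u}$ in each unit direction $u$. Hence the closure of $C-C$ contains $2\tau\Sigma^{1/2}\mathbb B$.

If $J<k$, the closure of $\widehat C-\widehat C$ thus contains $\pm2\tau e_i$ whenever $Z_i\ge\tau$, and $\pm2\tau\sigma e_i$ for the other $i$. The convex hull of these points has volume at least $(2\tau/\sqrt k)^k\sigma^J$. By (RS),

$$|\widehat C|\ge c_1\sigma^J,\qquad c_1=\big(\tau/(2\sqrt k)\big)^k.\tag{10}$$

**Volume of the benchmark.** The $c$ lightest of $\nu_1,\dots,\nu_k$ have total weight at most $pc/k$. Take semi-axes $K\sigma$ in their directions and $K$ in the others, where $K^2=2k/(\gamma-pc/k)$. Under $\nu_0$ and each remaining $\nu_i$, the squared ellipsoidal norm has mean at most $2k/K^2$. By Markov's inequality, the total miscoverage is at most $\gamma$. So $V_\gamma(P_w)\le K^k\sigma^c$.

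Set $c_0=c_1K^{-k}$. On the event in (3), $|\widehat C|<c_1\sigma^{j-1}$, so (10) forces $J\ge j$. Inequality (9) finishes the proof. □

*Proof of Proposition 6.* (i) Put $N=\min(k,d+1)$, and choose $\alpha<p<\min(1,N\gamma)$. Split the coordinates into $N$ nonempty blocks, with orthogonal projections $T_i$. Use (2) with $\nu_0=\mathcal N(0,\sigma^2I)$ and $\nu_i=\mathcal N(0,\sigma^2I+T_i)$. Obtain $w$ from $x$ by merging its last $d+2-N$ barycentric coordinates. This map is the identity on a face with $N$ vertices.

On that face, Lemma 7 applies to the continuous functions $\nu_i(C(x))$. It gives a query with $\nu_i(C(x))\ge2\tau$ for all $i$. The argument for (10) then gives $|C(x)|\ge c_1$. The lightest block has weight at most $p/N<\gamma$. Shrinking its semi-axes as in the preceding proof gives $V_\gamma(P_x)\le K^k\sigma$, with $K^2=2k/(\gamma-p/N)$.

(ii) Decrease $\zeta$ until $(d+1)(\gamma+2\zeta)\le\alpha$. The derivation of (4) does not use bounded support. It gives an open cover of the query simplex, with one ellipsoid $E_{A_j}$ for each member. The simplex has covering dimension $d$, so there is a finite refinement in which each point lies in at most $d+1$ members. With a subordinate partition of unity, put

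$$A(x)=\sum_j\lambda_j(x)A_j.$$

Then $E_{A(x)}$ contains the intersection of the $E_{A_j}$ with $\lambda_j(x)>0$. Its miscoverage is therefore at most $(d+1)(\gamma+2\zeta)\le\alpha$. Concavity of $\log\det$ bounds its volume by the largest of their volumes, which by (4) is at most $(1+\zeta)V_\gamma(P_x)$. □
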